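# How Large a Forest Does It Take to Learn an Unordered Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under one-to-one onto matching, an unordered tree pattern cannot be learned from polynomially many equivalence and subset queries if every hypothesis is a single tree. We ask how many trees a hypothesis must be allowed to contain. For a fixed number k of variables, and trees of at most n nodes, the critical number is n^{k/2}. We first show that a learner limited to n^{k/2−ε} trees needs exponentially many queries, whatever its computational power. We then give a polynomial-time algorithm that uses O(n^{k/2+ε}) trees. For a target forest of t trees, both thresholds are multiplied by t. The exponent comes from a property of unordered trees: a nontrivial one-variable equation with n nodes has at most √n solutions, and this is tight up to a constant factor. Above the same square-root threshold, a pattern can be interpolated in polynomial time from a constant number of random evaluations.

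**Keywords:** tree patterns, exact learning, hypothesis size, commutative unification, interpolation

## 1. Introduction

Expressions with commutative operators, and records whose fields have no fixed order, are unordered trees. A tree pattern describes a set of such trees by putting variables at some leaves. Repeating a variable requires two subtrees to be equal. We study the exact learning of these patterns, and of their finite unions or *forests*, in the query model of Angluin (1988).

Two ordered trees have a unique least general generalization (Plotkin, 1970). A learner can therefore merge examples as they arrive, and it never needs more trees than the target has (Arimura, Ishizaka, & Shinohara, 1997). Amoth, Cull, and Tadepalli (2001) showed that unordered trees with one-to-one onto matching behave differently. Two examples may be consistent with so many three-variable patterns that no learner with single-tree hypotheses can succeed. They also observed that a hypothesis of just two trees defeats their construction, because it forces the teacher to reveal a third example. To defeat forests they let the number of variables grow, remarking that otherwise the learner could collect an example for every partition of the variables.

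This raises a question that seems not to have been asked: *with k variables, how many trees does the learner need?* Counting partitions suggests a number that depends only on k. On the other hand, the teacher can disguise each variable as any of about n subtrees of the target, which suggests n^k.

We show that the answer is n^{k/2}. Fix k and a small ε > 0. Let the target have t trees with at most k variables each, and let n bound the sizes of these trees and of the counterexamples.

- With at most t·n^{k/2−ε} trees per hypothesis, 2^{Ω(n^{2ε/k})} equivalence and subset queries are necessary.
- With O(t·n^{k/2+ε}) trees per hypothesis, the target can be learned in deterministic polynomial time.

Both results come from counting the solutions of equations between patterns. A nontrivial one-variable equation between ordered trees has at most one solution. For words, a finite solution set has at most three elements (Nowotka & Saarela, 2018). For unordered trees we show that the maximum is Θ(√n).

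The closest work we know on such equations is that of Akutsu, Jansson, Takasu, and Tamura (2017), who decide commutative unification by trying the n^k maps from variables to nodes. We show that the largest possible number of maximally general unifiers producing a tree of at most n nodes is Θ(n^{k/2}). Other later work on tree patterns uses a different kind of variable, which can replace an internal part of a tree. It includes query learning for ordered trees (Matsumoto et al., 2003) and matching for unordered trees (Matsushita, Shoudai, & Suzuki, 2026).

Section 2 fixes the notation, and Section 3 proves the negative result. Section 4 studies equations between patterns. Section 5 gives the interpolation algorithm, and Section 6 builds the learner from it. Section 7 summarizes the results and lists open problems.

## 2. Formal preliminaries

Trees are finite, rooted and labeled. Constant labels come from an infinite alphabet. A *pattern* may also have variables at its leaves, while an *instance* has none. A pattern is *over* X if all its variables belong to X.

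We identify trees that differ only in the order of children. Thus F(p₁, …, p_r) is determined by its root label F and its multiset of children, and equality of trees can be tested in polynomial time. The number of nodes of p is |p|, and the subtree at node v is p_v. For a set D of patterns, ‖D‖ is the sum of their sizes.

A substitution σ replaces each variable x by a tree xσ. It is *ground* if all these trees are instances. For a pattern p over {x}, we write p(e) for the result of replacing x by e.

**Definition 1.** A pattern p *matches* a tree e if pσ = e for some σ. The set of instances matched by p is L(p). For a forest H, L(H) is the union of L(h) over h ∈ H.

This is the one-to-one onto semantics of Amoth et al. (2001). If p has k variables, matching can be decided by trying the |e|^k assignments of subtrees to variables.

**Definition 2.** Let T be the target forest. An *equivalence query* EQ(H) returns *yes* if L(H) = L(T), and otherwise returns an instance in exactly one of the two sets. A *subset query* SQ(H) tells whether L(H) ⊆ L(T). A *membership query* MQ(e) tells whether e ∈ L(T).

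As usual, running time is measured against the size of the target and of the largest counterexample received so far. We bound the number of distinct variables in a tree, but not the number of their occurrences.

**Definition 3.** A *binding* over X is an equation x ≐ q, where x ∈ X and q ≠ x is a pattern over X. A substitution σ *satisfies* it if xσ = qσ. A random ground substitution for X is *η-spread* if it satisfies each binding with probability at most η.

A binding x ≐ q in which x occurs in q is never satisfied. Proofs omitted from the following sections appear in the appendix.

## 3. Nonlearnability with small forests

In this section we construct exponentially many targets that share a large finite set of examples and have nothing else in common. The argument makes no complexity assumption.

### 3.1. Two patterns can agree on √n values

Consider the patterns

F(F(x, x), F(A, B)) and F(F(x, B), F(A, x)).

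They become equal when x is B. They also become equal when x is A, after the two children of the root are exchanged. Iterating this construction doubles the number of solutions while quadrupling the size. The recursion is that of the quadratic formula for parity. Dawar, Richerby, and Rossman (2008) use similar pairs of nested sets to record parity.

**Lemma 1.** *Let m be a power of two and A₁, …, A_m distinct constants. There are patterns U₀, U₁ over {x}, each with 2m² − 1 nodes, such that for every instance e, U₀(e) = U₁(e) iff e ∈ {A₁, …, A_m}.*

**Proof:** For m = 1 take x and A₁. Otherwise let V₀, V₁ be the pair for the first half of the constants and W₀, W₁ the pair for the second half. Put

U₀ = F(F(V₀, W₀), F(V₁, W₁)), U₁ = F(F(V₀, W₁), F(V₁, W₀)).

Each has 3 + 4(m²/2 − 1) = 2m² − 1 nodes.

Write v_i = V_i(e) and w_i = W_i(e). If v₀ = v₁ or w₀ = w₁, then U₀(e) = U₁(e). Conversely, if U₀(e) = U₁(e), then F(v₀, w₀) equals F(v₀, w₁) or F(v₁, w₀). Cancelling a common child gives w₀ = w₁ or v₀ = v₁. □

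### 3.2. Small forests do not suffice for EQ and SQ learning

The adversary below follows the sunflower argument of Angluin (1988).

**Theorem 2.** *Let k, t, b ≥ 1, let m be a power of two, and let n ≥ 1 + 2k + 2kbm². Consider targets consisting of t trees, each with k variables and at most n nodes. A learner whose equivalence queries have fewer than tm^k trees needs at least 2^b − 1 equivalence and subset queries in the worst case. This holds even if all counterexamples have at most n nodes.*

**Proof:** Take distinct new labels R_l and B_{i,j}. For s ∈ {0,1}^b and 1 ≤ l ≤ t, let P_{s,l} have root R_l and children

B_{i,0}(x_i) and B_{i,j}(U_{s_j}(x_i)), for 1 ≤ i ≤ k and 1 ≤ j ≤ b.

This tree has 1 + 2k + 2kbm² nodes. Let T_s = {P_{s,1}, …, P_{s,t}}. Let K be the set of instances of T_s obtained by giving every variable a value in {A₁, …, A_m}. Then |K| = tm^k, and by Lemma 1, K does not depend on s.

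We claim that L(T_s) ∩ L(T_{s′}) = K whenever s ≠ s′. Suppose P_{s,l}σ = P_{s′,l′}σ′. The roots give l = l′, and the children labeled B_{i,0} give x_iσ = x_iσ′ for all i. Choose j with s_j ≠ s′_j. The children labeled B_{i,j} give U₀(x_iσ) = U₁(x_iσ) for all i, so the instance is in K.

The adversary answers as follows.

- SQ(H) is answered *yes* if L(H) ⊆ K. Otherwise the answer is *no*, and the adversary picks some e ∈ L(H) \ K and discards any target containing e.
- If K ⊄ L(H), then EQ(H) receives a member of K \ L(H) as a positive counterexample.
- If K ⊆ L(H), then some tree of H matches two members of K. This tree has a variable and at most n nodes. Replacing its variables by a new constant gives an instance e ∈ L(H) \ K with at most n nodes. EQ(H) receives e as a negative counterexample, and any target containing e is discarded.

By the claim, each query discards at most one target. After 2^b − 2 queries, at least two targets are still consistent with all the answers. They are inequivalent, since their languages are infinite and meet only in K. □

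**Corollary 3.** *Fix k and 0 < ε ≤ k/2. A learner whose hypotheses have at most t·n^{k/2−ε} trees needs 2^{Ω(n^{2ε/k})} queries.*

**Proof:** Let m be the least power of two exceeding n^{1/2−ε/k}, and take b = ⌊(n − 1 − 2k)/(2km²)⌋. □

The case k = t = 1, m = 2 of Theorem 2 strengthens Theorem 9 of Amoth et al. (2001). With single-tree hypotheses, one variable already forces 2^{Ω(n)} queries.

## 4. Equations between unordered trees

We now show that Lemma 1 is optimal up to a constant factor, for trees of any depth and degree. Throughout this section X is a set of at most k variables.

### 4.1. Distinct patterns rarely agree

For a pattern p over X and a ground substitution σ, let N_σ(p) count the pairs (v, x) such that v is a node of p, x ∈ X, p_v ≠ x, and p_vσ = xσ. These are the places where σ makes a subtree look like a variable. If σ is η-spread, then

E[N_σ(p)] ≤ k|p|η. (1)

A *weighting* w gives nonnegative weights, of total at most 1, to finitely many bindings. Let w(σ) be the total weight of the bindings that σ satisfies. If σ is η-spread, then

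E[w(σ)] ≤ η. (2)

The next lemma says that no solution of an equation can make both quantities small. Its inductive step resembles Khrapchenko's (1971) lower bound for formula size.

**Lemma 4.** *For any distinct patterns p, q over X there is a weighting w_{p,q} such that every ground σ with pσ = qσ satisfies*

w_{p,q}(σ) · (N_σ(p) + N_σ(q)) ≥ 1.

**Proof:** We use induction on |p| + |q|. Suppose one pattern is a variable, say p = x. Give weight 1 to x ≐ q. Every solution satisfies this binding, and the root of q contributes to N_σ(q).

Now suppose neither is a variable. If the roots differ in label or in number of children, there are no solutions. Otherwise remove common children in pairs for as long as possible. This leaves children p₁, …, p_r and q₁, …, q_r, where r ≥ 1 and p_i ≠ q_j for all i, j. Define

w_{p,q} = r^{−2} Σ_{i,j} w_{p_i,q_j}.

Let pσ = qσ. The removed children contribute the same multiset to both sides, so there is a permutation π with p_iσ = q_{π(i)}σ for all i. Put n_i = N_σ(p_i) + N_σ(q_{π(i)}). By induction each n_i is positive, and

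w_{p,q}(σ) ≥ r^{−2} Σ_i 1/n_i ≥ 1/(Σ_i n_i) ≥ 1/(N_σ(p) + N_σ(q)).

The middle step is the Cauchy–Schwarz inequality. □

This yields an analogue of the lemma of Schwartz (1980) and Zippel (1979), with the square root of the size in place of the degree.

**Theorem 5.** *If p ≠ q are patterns over X and σ is η-spread, then*

Pr[pσ = qσ] ≤ η √(k(|p| + |q|)).

**Proof:** By Lemma 4, the indicator of the event is at most √(w_{p,q}(σ)(N_σ(p) + N_σ(q))). Take expectations, and apply the Cauchy–Schwarz inequality, (1) and (2). □

**Corollary 6.** *If p ≠ q are patterns over {x}, then at most √(|p| + |q|) instances e satisfy p(e) = q(e).*

**Proof:** A binding over {x} has at most one solution. Hence a uniform choice among any m solutions of the equation is (1/m)-spread. Theorem 5 gives 1 ≤ √(|p| + |q|)/m. □

The patterns of Lemma 1 come within a factor of two of this bound.

We also need a version of Theorem 5 for a whole set of patterns. It avoids the loss that a union bound over pairs would cause.

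**Lemma 7.** *Let D be a finite set of patterns over X, and let σ be η-spread. Then D can be linearly ordered so that, for every q ∈ D,*

Pr[qσ = q′σ for some q′ before q] ≤ η √(2k‖D‖).

### 4.2. Large sets of substitutions contain spread sets

A teacher's substitutions need not be spread, but each overused binding lets us eliminate a variable. This is the restriction argument used for sunflowers by Erdős and Rado (1960) and by Alweiss, Lovett, Wu, and Zhang (2021). The word "spread" comes from that literature.

**Lemma 8.** *Let 0 < η < 1, and let Σ be a finite set of more than η^{−|X|} ground substitutions for X. Then there are a nonempty Y ⊆ X, a substitution θ, and a subset Σ′ ⊆ Σ with |Σ′| > 1/η such that:*

1. *θ maps X to patterns over Y and fixes each variable of Y;*
2. *xθσ = xσ for all x ∈ X and σ ∈ Σ′;*
3. *a uniformly random member of Σ′, restricted to Y, is η-spread.*

A *unifier* of p and q is a substitution τ, not necessarily ground, with pτ = qτ. We call θ *at least as general as* τ if some ρ has xθρ = xτ for all x ∈ X. Two unifiers are equivalent if each is at least as general as the other.

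**Corollary 9.** *Up to equivalence, two patterns p, q over X have at most (2kn)^{k/2} maximally general unifiers τ with |pτ| ≤ n. For fixed k this is tight up to a constant factor.*

## 5. Interpolating a tree pattern

In this section we are given pairs (σ_i, e_i) with e_i = Pσ_i, and we must recover P. The difficulty is that nothing tells us which children in one example correspond to which children in another. Theorem 5 alone is not enough, because P has exponentially many rivals and we want to use only a constant number of examples.

Fix an integer λ ≥ 1 and put

a = 3λ + 1, c = a + (a + 3)λ, η₀ = 1/(5√k · n^{1/2 + 3/(2λ)}).

### 5.1. Interpolation algorithm description

Let e[d] be the set of subtrees rooted at depth d in e. A pattern q over X *fits at depth d* if qσ_i ∈ e_i[d] for all i ≤ c. The algorithm in figure 1 works from the deepest level upward, trying to collect all the patterns that fit. It guesses one node in each of the first a examples and finds the multiplicities of the children by linear algebra. For this purpose multisets of trees are treated as vectors, and [u] denotes the unit vector of the tree u.

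```
function interpolate((σ_1,e_1), ..., (σ_c,e_c)):
  h = the largest depth of a node in any e_i;  S_{h+1} = {}
  for d = h down to 0
    S_d = the variables that fit at depth d
    for each (u_1,...,u_a) in e_1[d] × ... × e_a[d]
             whose roots all have the same label F
      solve, for rational unknowns μ_q (q in S_{d+1}):
          Σ_q μ_q [qσ_i] = the children of u_i    (i = 1,...,a)
      if the solution is unique and consists of natural numbers
          p = the tree with root F and μ_q copies of each q as children
          if p fits at depth d, add p to S_d
  return S_0
```

*Figure 1.* Interpolation of an unordered tree pattern.

A system with no unknowns counts as uniquely solvable exactly when all the u_i are leaves. If the input trees have at most n nodes, each S_d has at most k + n^a members, each with at most n nodes. For fixed k the running time is therefore n^{O(λ)} on every input.

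### 5.2. Proof of algorithm

Let P be a pattern whose set of variables is X, with 1 ≤ |X| ≤ k. Let n ≥ 2, and let σ be an η₀-spread random substitution that always has |Pσ| ≤ n. Put g = n^{1/λ}, so that η₀ = 1/(5√(kg³n)). Define

Z_d = {q over X : Pr[qσ ∈ (Pσ)[d]] ≥ 1/g}.

These sets depend on the distribution of σ but not on the sample. They are empty for d ≥ n.

**Lemma 10.** *For every d, ‖Z_d‖ ≤ 2gn. Moreover, Z_d can be ordered so that each member has the same value under σ as some earlier member with probability at most 1/(2g).*

**Proof:** Let D ⊆ Z_d have ‖D‖ ≤ 3gn, and order D by Lemma 7. The bound in that lemma is at most η₀√(6kgn) ≤ 1/(2g).

Call q ∈ D *successful* if qσ ∈ (Pσ)[d] and no earlier member of D has the same value. Each q is successful with probability at least 1/g − 1/(2g) = 1/(2g). The successful patterns have distinct values, and these occur as disjoint subtrees of Pσ. Hence the sizes of the successful patterns sum to at most n. Taking expectations gives ‖D‖ ≤ 2gn.

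Each member of Z_d has at most n nodes. If ‖Z_d‖ exceeded 2gn, adding members one at a time would give a subset D with 2gn < ‖D‖ ≤ 3gn, which is impossible. So ‖Z_d‖ ≤ 2gn, and taking D = Z_d gives the order. □

**Theorem 11.** *Let σ₁, …, σ_c be independent copies of σ, and let e_i = Pσ_i. With probability at least 1 − 1/n, P is the only pattern Q over X with Qσ_i = e_i for all i, and* **interpolate** *returns {P}.*

**Proof:** We define two likely events and then show that the algorithm succeeds when both occur.

*Event 1: the first a examples give linear independence.* Order each Z_d by Lemma 10. Event 1 says that for every d and every q ∈ Z_d, there is an i ≤ a such that qσ_i differs from q′σ_i for all earlier q′. It fails with probability at most

n · 2gn · (2g)^{−a} = n²(2g)^{−3λ} ≤ 1/(2n).

Under Event 1, the vectors ([qσ₁], …, [qσ_a]) for q ∈ Z_d are linearly independent. To see this, take a nontrivial linear combination, let q be the last pattern with a nonzero coefficient, and take the index i given for q. No other term can cancel [qσ_i].

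*Event 2: the remaining examples remove false candidates.* Fix σ₁, …, σ_a satisfying Event 1. Let C_d consist of the variables, together with those nonvariable patterns q whose children all lie in Z_{d+1} and which have qσ_i ∈ e_i[d] for all i ≤ a. By linear independence, such a q is determined by the tuple (qσ₁, …, qσ_a). Since |X| ≤ n,

Σ_{d<n} |C_d| ≤ n² + Σ_d Π_{i≤a} |e_i[d]| ≤ 2n^a.

Event 2 says that for all d < n, no member of C_d \ Z_d fits at depth d. The sets C_d do not depend on the last c − a examples. A pattern outside Z_d passes the test at depth d on each of these examples with probability less than 1/g. So Event 2 fails with conditional probability at most

2n^a · g^{−(a+3)λ} = 2/n³ ≤ 1/(2n).

*Correctness.* Assume both events. We show by downward induction on d that S_d is the set of all patterns that fit at depth d, and that S_d ⊆ Z_d. Below the deepest level, nothing fits and S_d is empty.

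Every pattern placed in S_d fits. Conversely, let q fit at depth d. If q is a variable, it belongs to S_d and C_d. Otherwise its children fit at depth d + 1, so they lie in S_{d+1} ⊆ Z_{d+1}. Thus q ∈ C_d. The multiplicities of its children solve the system for the tuple (qσ₁, …, qσ_a), and linear independence makes this solution unique. So q is placed in S_d. In either case, Event 2 gives q ∈ Z_d.

It follows that S₀ is the set of all patterns consistent with the examples. It contains P and lies in Z₀. Its members all have the same values under σ₁, …, σ_a, so linear independence gives S₀ = {P}. □

Thus O(1/ε²) examples suffice when σ is O(n^{−1/2−ε})-spread, for fixed k and large n. The exponent 1/2 is best possible. A uniform choice among the constants of Lemma 1 is O(n^{−1/2})-spread, yet no number of such examples separates U₀ from U₁.

## 6. Learning with larger forests

The learner is not told the substitutions, and its examples are not random. Because c is a constant, it can handle both problems by exhaustive search. Rebuilding hypotheses from small subsets of the examples is the idea of sample compression (Littlestone & Warmuth, 1986).

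### 6.1. Learning algorithm description

The algorithm is shown in figure 2. Routine **candidates** interpolates every c-tuple of examples under every choice of substitutions, and keeps the results that SQ accepts. This may produce too many trees, so **shrink** merges them before the next equivalence query.

To do so, **shrink** turns each tree h into an instance h\* by replacing its variables with distinct new constants. These constants are *private*: they occur nowhere in the current forest, and different trees receive disjoint sets of them.

```
main:
  E = {};  H = {}
  while EQ(H) gives a counterexample e
    E = E ∪ {e}
    H = shrink(E ∪ candidates(E))
  return H

function candidates(E):
  C = {}
  for j = 1 to k and each (e_1,...,e_c) in E^c
    for each σ_1,...,σ_c where σ_i maps x_1,...,x_j to subtrees of e_i
      for each Q in interpolate((σ_1,e_1), ..., (σ_c,e_c))
        if SQ(Q), add Q to C
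  return C

function shrink(H):
  while some Q in candidates({h* : h in H}) matches two trees of H
    replace those two trees by Q
  return H
```

*Figure 2.* Learning unordered forests with at most k variables per tree.

### 6.2. Proof of algorithm

Let the target have t trees with at most k variables each. Let n ≥ c² bound the sizes of the counterexamples received so far, and put

M = η₀^{−k} = (25k)^{k/2} · n^{k/2 + 3k/(2λ)}.

The algorithm itself does not need to know n or t.

**Lemma 12.** *Let e₁, …, e_r be distinct positive examples with at most n nodes each, where r > tM. Then for some j,* **candidates**({e₁, …, e_{j−1}}) *contains a pattern that matches both e_j and an earlier example.*

**Proof:** Some target tree P matches more than M of the examples. Choose one matching substitution for each of them. These substitutions are distinct, so Lemma 8 applies with η = η₀ and gives Y, θ and Σ′.

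Put Q = Pθ. Its set of variables is exactly Y, and Qσ = Pσ for all σ ∈ Σ′. Let e_j be the last example whose substitution lies in Σ′.

Draw c members of Σ′ independently and uniformly. By Theorem 11, interpolation over Y fails to return {Q} with probability at most 1/n. The substitution of e_j is drawn with probability at most cη₀ ≤ c/(5√n) ≤ 1/5. So some draw avoids e_j and returns {Q}.

In this draw, the value of each variable is a subtree of the corresponding example. Hence **candidates** tries it, up to renaming the variables. SQ accepts Q because L(Q) ⊆ L(P). Finally, Q matches e_j and all the examples drawn. □

**Theorem 13.** *Fix k and ε > 0. Forests of t unordered tree patterns, each with at most k variables, are exactly learnable from equivalence and subset queries in deterministic polynomial time. If the counterexamples have at most n nodes, the learner makes O(t·n^{k/2+ε}) equivalence queries. Each is a forest of O(t·n^{k/2+ε}) trees, each having at most k variables and at most n nodes.*

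**Proof:** Take λ = ⌈3k/(2ε)⌉, so that M = O(n^{k/2+ε}). Raising n to the constant c², if necessary, does not affect this bound.

Every tree placed in H is a positive example or has been accepted by SQ. Hence all counterexamples are positive. Every such tree has at most k variables and is no larger than the largest counterexample. Each step of **shrink** reduces the number of trees without removing any instance from L(H).

*Number of equivalence queries.* The hypothesis submitted after e₁, …, e_{j−1} covers these examples and all their candidates. So e_j is a new example that none of those candidates matches. By Lemma 12, there are at most tM counterexamples. In particular, the algorithm halts with a correct hypothesis.

*Size of the hypotheses.* Suppose |H| > tM during **shrink**. The instances h\* are distinct positive examples with at most n nodes. By Lemma 12, some candidate Q matches two of them, say h₁\* and h₂\*. Every constant of Q occurs in both instances, so none of them is private. Turning the private constants back into variables therefore leaves Q unchanged, and shows that Q matches h₁ and h₂. Thus **shrink** continues until |H| ≤ tM.

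*Running time.* A call of **candidates** on r instances runs **interpolate** at most k(rn^k)^c times. Since |E| ≤ tM, the input to **shrink** has (tn)^{O(λ²)} trees. This also bounds the number of its steps, and each step takes time (tn)^{O(λ⁴)}. The total time is (tn)^{O(λ⁴)}, where the constants depend on k. □

### 6.3. Learning with membership queries

As in Arimura et al. (1997) and Amoth et al. (2001), new constants allow membership queries to replace subset queries.

**Corollary 14.** *If the learner knows an upper bound t′ on t, then Theorem 13 holds with equivalence and membership queries, in time polynomial in t′ and n.*

The lower bound also holds in this model, since a membership query is a special case of a subset query.

## 7. Discussion and future work

Table 1 places the results beside the earlier ones. In the ordered case, a learner can keep a single tree for each target tree. In the unordered case, the teacher can make it hold about n^{k/2} examples per target tree without being able to merge any two. Once it holds slightly more, a constant number of them suffice to find a merge.

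*Table 1.* Polynomial learnability from EQ and SQ under onto semantics.

| Target | Variables per tree | Trees per hypothesis | Learnable? | Justification |
|---|---|---|---|---|
| t ordered trees | any | t | Yes | Arimura et al. (1997) |
| One unordered tree | 3 | 1 | No | Amoth et al. (2001) |
| One unordered tree | unbounded | polynomial | No | Amoth et al. (2001) |
| t unordered trees | fixed k | t·n^{k/2−ε} | No | Corollary 3 |
| t unordered trees | fixed k | O(t·n^{k/2+ε}) | Yes | Theorem 13 |

The threshold is sharper if quasi-polynomial time is allowed. For a single target tree and a known, large n, take λ = ⌈log₂ n⌉. The proof of Theorem 13 then gives a quasi-polynomial learner with at most (200kn)^{k/2} trees. By Theorem 2, every quasi-polynomial learner needs n^{k/2}/(log n)^{O(1)} trees. We do not know whether O(n^{k/2}) trees suffice in polynomial time.

Our upper bounds have two limitations. First, the running time is a polynomial of high degree, so the algorithm is not practical as it stands. Second, n bounds the counterexamples in Theorem 13 and the unified tree in Corollary 9. Eliminating a variable can enlarge a pattern. For k ≥ 2, we do not know whether the exponent remains k/2 when n bounds only the target or the equation.

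## Appendix

**Proof of Lemma 7:** It suffices to find, in any nonempty D, a pattern that has the same value as some other member with probability at most η√(2k‖D‖). We can then place that pattern last and order the rest by induction.

Let r = |D|. Define the weighting w = r^{−2} Σ w_{p,q}, where the sum is over ordered pairs of distinct members of D. Put N_σ(D) = Σ_{q∈D} N_σ(q).

For a given σ, let B be the set of members that share their value with another member, and let s = |B|. Suppose s > 0. Permuting each class of equal values cyclically gives a permutation π of B with π(q) ≠ q and π(q)σ = qσ. By Lemma 4 and the Cauchy–Schwarz inequality,

w(σ) ≥ r^{−2} Σ_{q∈B} 1/(N_σ(q) + N_σ(π(q))) ≥ s²/(2r² N_σ(D)).

Thus s/r ≤ √(2w(σ)N_σ(D)), and this also holds when s = 0. Taking expectations and using the Cauchy–Schwarz inequality, (1) and (2) gives E[s/r] ≤ η√(2k‖D‖). The left side is the average of Pr[q ∈ B] over q ∈ D, so some q meets the bound. □

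**Proof of Lemma 8:** We use induction on |X|. Since |Σ| > 1, X is nonempty and |Σ| > 1/η. If a uniform member of Σ is η-spread, take Y = X, Σ′ = Σ, and θ the identity.

Otherwise some binding x ≐ q is satisfied by more than η|Σ| > η^{−(|X|−1)} members of Σ. The variable x does not occur in q, so these members have distinct restrictions to X \ {x}. Apply the induction hypothesis to the restrictions, obtaining Y, θ and a subset. Let Σ′ consist of the corresponding members of Σ, and extend θ by xθ = qθ. For σ ∈ Σ′ we have xθσ = qθσ = qσ = xσ. The other conditions are inherited. □

**Proof of Corollary 9:** Suppose there are r > (2kn)^{k/2} pairwise inequivalent unifiers of the stated kind. Choose η < (2kn)^{−1/2} with r > η^{−k}. In the values of each unifier, replace the variables by distinct new constants private to that unifier. This gives r distinct ground unifiers. Apply Lemma 8 to them, obtaining Y, θ and Σ′.

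The patterns pθ and qθ have at most n nodes each and agree under every member of Σ′. Since η√(2kn) < 1, Theorem 5 forces pθ = qθ. So θ is a unifier.

Any constant in xθ occurs in xσ for every σ ∈ Σ′. As |Σ′| ≥ 2, θ contains no private constant. Turning the private constants back into variables shows that θ is at least as general as two of the original unifiers. By their maximality it is equivalent to both, a contradiction.

For tightness, take the patterns R(B₁(U_s(x₁)), …, B_k(U_s(x_k))) for s = 0 and s = 1. The proof of Lemma 1 applies unchanged when e is a pattern. Hence the unifiers are exactly the m^k maps from the variables to {A₁, …, A_m}. They are pairwise incomparable, and each produces a tree with 1 + 2km² nodes. □

**Proof of Corollary 14:** To simulate SQ(Q), form t′|Q| + 1 instances of Q by replacing its variables with distinct constants not in Q. Use disjoint sets of constants for different instances. Answer *yes* iff MQ accepts them all. This answer is correct when L(Q) is contained in the target.

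Conversely, suppose all the instances are accepted. They have |Q| nodes, so only target trees with at most |Q| nodes can match them. Those trees contain at most t′|Q| constants in all. Hence one of the instances was formed using none of those constants. Take a target tree that matches it, and turn the substituted constants back into variables. The target tree is unchanged, so it matches Q, and L(Q) is contained in the target. □
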